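# Stable reconstruction of ellipsoidal quadratic neural networks from four random X-ray projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tomography for shallow networks of $N$ Heaviside neurons with definite quadratic decision functions. These are signed sums of $N$ ellipsoids, such as the Shepp–Logan phantom. We assume that the ellipsoids lie in the unit ball and that the amplitudes are bounded. Four X-ray projections in the plane, and three in higher dimensions, then suffice for stable reconstruction with high probability, however large $N$ is. The directions are drawn at random, independently of the object, from any set of positive measure. Both numbers are minimal.

In fixed dimension the algorithm needs polynomially many operations in $N$ and $1/\delta$, where $\delta$ is the $L^2$ noise level. It uses no initial guess and returns at most $N$ neurons. Its $L^1$ error is at most $\mathrm{poly}(N)\,\delta^{c}$, with $c$ independent of $N$, without any condition on separation, size or eccentricity. For bounded axis ratios the $L^2$ error is at most $\mathrm{poly}(N,\log(1/\delta))\,\delta^{1/2}$, and this power of $\delta$ is optimal even for complete data. In contrast, planar affine linear networks with two internal layers require at least of the order of $\sqrt N$ projections.

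**Keywords:** Inverse problems; quadratic neural networks; sparse-view tomography; limited angle tomography.

**MSC:** 44A12; 65J22; 65R32; 68T07

## 1. Introduction

Let $n\ge2$, and let $B$ be the closed unit ball of $\mathbb R^n$. The *X-ray projection*, or *view*, of a function $u$ in the direction $\xi\in S^{n-1}$ is
$$P_\xi u(x)=\int_{\mathbb R}u(x+s\xi)\,ds,\qquad x\in\xi^\perp .$$
The inverse problem of this paper is the operator equation
$$(P_{\xi_1}u,\dots,P_{\xi_m}u)=(g_1,\dots,g_m),\tag{1.1}$$
with few views and noisy right-hand sides. The null space of this operator is infinite dimensional [18], so a set of ansatz functions has to be chosen.

Frischauf, Scherzer and Shi [5] proposed shallow neural networks with quadratic decision functions for this purpose. One of their reasons is that ten such neurons represent the Shepp–Logan phantom [17] exactly. The networks which do this are the following.

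**Definition 1.1 (Ellipsoidal networks).** An *ellipsoid* is a set $E=y+AB$ with $A$ symmetric and positive definite. Its *axis ratio* is $\|A\|\|A^{-1}\|$. With the Heaviside function $\sigma$, an *ellipsoidal network with $N$ neurons* is a function
$$u(x)=\sum_{j=1}^N\alpha_j\,\sigma\big(1-|A_j^{-1}(x-y_j)|^2\big)=\sum_{j=1}^N\alpha_j\mathbf 1_{E_j}(x),\qquad \alpha_j\in\mathbb R.\tag{1.2}$$
We write $u\in\mathbf P_N$ if $E_j\subset B$ and $|\alpha_j|\le1$ for all $j$. We write $u\in\mathbf P_{N,\kappa}$ if, in addition, all axis ratios are at most $\kappa$. Throughout, $\kappa\ge2$.

The ellipsoids may overlap, be nested, or nearly cancel each other.

For smooth activations, [5] and [16] prove convergence of a Gauss–Newton method on network ansatz functions. They assume an injective operator, exactly attained data, linearly independent parameter derivatives, and a starting point near the solution. This leaves open whether the quadratic ansatz allows an ill-posed problem to be solved globally and stably, at a cost that is moderate in $N$.

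We show that it does for (1.1) and the networks (1.2). Put
$$m_2=4,\qquad m_n=3\quad(n\ge3).$$
Fix $u\in\mathbf P_N$, and draw $m_n$ directions at random from a set of positive measure, for instance a short arc. With high probability, an algorithm of polynomial cost returns a network $\hat u$ with at most $N$ neurons and
$$\|u-\hat u\|_{L^1}\le \mathrm{poly}(N)\,\delta^{c},$$
where $\delta$ is the $L^2$ noise level and $c>0$ depends only on $n$. For $u\in\mathbf P_{N,\kappa}$ it achieves
$$\|u-\hat u\|_{L^2}\le\mathrm{poly}(N,\kappa,\log(1/\delta))\,\delta^{1/2}.$$
This is Theorem 5.3. Corollary 5.4 covers objects that are only close to $\mathbf P_{N,\kappa}$. The cost model is specified in Section 5.

Results with few views are known for other classes of objects. Four suitable views determine one planar convex body [7], and there is a consistent algorithm for noisy data [6]. Any $N+1$ views determine $N$ point masses in the plane [15]. For point sources and convex polyhedra in space, [19] gives exact reconstructions from a number of views that does not depend on the complexity of the object. A single ellipsoid is obtained from its shadows by linear algebra [10].

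Alberti, Arroyo and Santacesaria [1] prove stability and global convergence for inverse problems on general finite dimensional manifolds. Their constants depend on the manifold, and their results are aimed at low dimensions. Closest in method is the learning of Gaussian mixtures from random projections [9, 11], where an exponential dependence on the number of components is unavoidable [11]. We know of no earlier result for sums of ellipsoids that combines a number of views independent of $N$ with polynomial cost and polynomial noise amplification.

Several ingredients are borrowed. The union bound showing that a random projection separates all pairs of components is used in [9, 11] and [3]. Reading tangent lines from singularities of the data is classical [14]. Our search over single ellipsoids is a variant of the Hough transform [4], and spanning trees are a standard tool for estimating transport norms.

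**Outline of this paper.** Section 2 shows that the numbers $m_n$ are minimal, and that no bounded number of views works for deep affine linear networks. Section 3 shows that a network either produces detectable singularities or is small, however its neurons cancel (Lemma 3.4). Section 4 shows that random views allow the singularities to be matched without mistakes. Section 5 contains the algorithm and the main result. Appendix A computes the projection of one neuron.

Positive constants $C,c$ depend only on $n$ and may change from line to line. The directions $\xi_i$ are independent and uniformly distributed on a measurable set $\Theta\subset S^{n-1}$ of normalized measure $\vartheta>0$. We use the Fourier slice theorem and its standard consequences from [12].

## 2. Motivation

We first determine what can be hoped for.

**Definition 2.1 (Recoverable classes).** A class of functions is *recoverable from $m$ views* if the following holds for all $\epsilon,\eta>0$. There is a method, possibly randomized and arbitrarily slow, which for every member of the class turns exact data (1.1) into a function with $L^1$ error at most $\epsilon$, with probability at least $1-\eta$.

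**Lemma 2.2.** *Let $z\mapsto u_z\in L^1$ be continuous on a bounded open subset $U$ of a Euclidean space. Suppose that for almost every tuple of views there is a volume preserving affine map $\Phi$, depending measurably on the views, with the following property. On a set of $z\in U$ of positive measure, $\Phi z\in U$, and $u_z$ and $u_{\Phi z}$ are different but have the same data. Then $\{u_z\}$ is not recoverable.*

*Proof.* Draw $z$ uniformly from $U$. There are $\epsilon,p>0$ such that, with probability at least $p$, the stated property holds and $\|u_z-u_{\Phi z}\|_{L^1}>2\epsilon$. A method then errs by more than $\epsilon$ on $z$ or on $\Phi z$. Since $\Phi$ preserves volume, its average failure probability is at least $p/2$. ∎

### 2.1. Motivation 1: The number of views

**Proposition 2.3.** *For $n=2$, the class $\mathbf P_{2,2}$ is not recoverable from three views. For $n\ge3$, the class $\mathbf P_{1,2}$ is not recoverable from two views.*

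*Proof.* For a symmetric matrix $M$ near $I/4$, let $u_M=c\mathbf 1_E/|E|$ with $E=M^{1/2}B$. The Fourier transform of $u_M$ at $\omega$ depends only on $\omega^TM\omega$. Hence $P_\xi u_M$ depends only on the restriction of this quadratic form to $\xi^\perp$.

For $n\ge3$, apply Lemma 2.2 with $\Phi M=M+s(\xi_1\xi_2^T+\xi_2\xi_1^T)$ and a small $s>0$.

For $n=2$, let $\theta_i\perp\xi_i$ be unit vectors. Almost surely, the three numbers $\theta_i^TM\theta_i$ are linear coordinates for $M$. Put $u_{(M,M')}=u_M+u_{M'}$, and let $\Phi$ exchange the first coordinates of $M$ and $M'$. This map preserves volume and data, and it fixes $(I/4,I/4)$. For almost every pair it changes the set $\{M,M'\}$, and thus the jump set of the function. So Lemma 2.2 applies. ∎

**Remark 1.** Randomness is necessary. Given $\xi_1,\dots,\xi_m$, apply one finite difference in each of these directions to the indicator of a small ball. The result is a nonzero network with $2^m$ neurons and zero data. This is the classical construction of a ghost.

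**Remark 2.** The indicators of concentric balls of radii $1/2$ and $1/2+t$ have $L^2$ distance of order $t^{1/2}$. In every direction, their projections have $L^2$ distance $O(t\sqrt{\log(1/t)})$. So for $L^2$ noise of size $\delta$, no $L^2$ rate $\delta^\beta$ with $\beta>1/2$ is possible, even with all views.

### 2.2. Motivation 2: Deep affine linear networks

A sum of $N$ weighted indicators of triangles is a Heaviside network with affine linear decision functions, two internal layers and $4N$ neurons. For these networks the number of views must grow with $N$.

**Proposition 2.4.** *Let $n=2$ and $N=q(q-1)/2$. Sums of $N$ indicators of triangles in $B$, with amplitudes in $[-1,1]$, are not recoverable from $m<q/2$ views. In particular, more than $\sqrt{N/2}$ views are needed.*

*Proof.* Choose distinct points $p_0,\dots,p_q$ on the unit circle. The indicators of the $N$ triangles $p_0p_ip_j$, $1\le i<j\le q$, are linearly independent, because only one of them jumps along the chord $p_ip_j$.

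In almost every direction, their projections are continuous, compactly supported linear splines on the same $q+1$ knots. These splines form a space of dimension $q-1$. Since $m(q-1)<N$, some nonzero amplitude vector has zero data. Apply Lemma 2.2 to the translation by a small multiple of this vector. ∎

## 3. Projections of quadratic neurons

Let $\mathcal E_\kappa$ be the set of ellipsoids in $B$ with axis ratio at most $\kappa$. For $E=y+AB$ and $\theta\in S^{n-1}$ put
$$r_E=\|A\|,\qquad h_E=|A\theta|,\qquad a_E=y\cdot\theta-h_E,\qquad b_E=y\cdot\theta+h_E .$$
We call $a_E$ and $b_E$ the *endpoints* of $E$ in the direction $\theta$. The Hausdorff distance is $d(E,F)=\max_\theta|b_E-b_F|$. Since $a_E(\theta)=-b_E(-\theta)$, the quantities $a_E,b_E,h_E,r_E$ are all $1$-Lipschitz with respect to $d$.

Put $\nu=(n-1)/2$. We normalize the neurons, and record their strength in the direction $\theta$, by
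$$\phi_E=\frac{r_E^{\nu+1}}{\det A}\,\mathbf 1_E,\qquad \gamma_E=\Big(\frac{r_E}{h_E}\Big)^{\nu+1}\ge1 .$$
Note that $\|\phi_E\|_{L^1}\le C$ for every $E\subset B$, whatever its axis ratio.

Let $R_\theta u(s)$ be the integral of $u$ over the hyperplane $x\cdot\theta=s$. Let $D^\nu$ be the Fourier multiplier $(-i\omega)^\nu$. We work with the filtered projection $T_\theta=c_nD^\nu R_\theta$. The next lemma, which also fixes $c_n$, is proved in Appendix A.

**Lemma 3.1.** *There is a function $W$ such that, with the notation $W_{[a,b]}(s)=W\big(\frac{s-a}{b-a}\big)$,*
$$T_\theta\phi_E=\gamma_E\,W_{[a_E,b_E]}$$
*for every ellipsoid $E$. Moreover:*

1. *$V=W-\mathbf 1_{(-\infty,1)}$ is Lipschitz on $[1/2,\infty)$.*
2. *$\inf_{z\in\mathbb R}\|W-z\|_{L^2(J)}\le C|J|^{1/2}$ for every interval $J$.*
3. *On every disc with real center that contains neither $0$ nor $1$, the function $W$ extends holomorphically, with $|W(z)|\le C(1+\log_+(1/|z|))$.*
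4. *$\|W_I\|_{L^2}\le C|I|^{1/2}$. If the endpoints of $I$ and $I'$ differ by at most $t$, then $\|W_I-W_{I'}\|_{L^2}\le Ct^{1/2}$.*
5. *For $E,F\in\mathcal E_\kappa$, the $L^2$ norms of $\phi_E$ and $T_\theta\phi_E$ are at most $\kappa^Cr_E^{1/2}$. Those of $\phi_E-\phi_F$ and $T_\theta(\phi_E-\phi_F)$ are at most $\kappa^Cd(E,F)^{1/2}$.*

Thus a neuron produces a jump at its right endpoint, and an analytic function away from its endpoints. We tell these apart by local polynomial approximation.

Fix an integer $K$ and numbers $L,\delta,\tau$ with
$$0<\delta\le\tfrac12,\qquad\tau\ge0,\qquad\max\{\kappa,K\}\le L,\qquad K\ge C_0\log(L/\delta).\tag{3.1}$$
Here $C_0$ is a large constant depending on $n$. In particular $K\ge C_0$, so powers of $K$ absorb constants. The parameter $\tau$ will account for very thin ellipsoids. It is essential that $\tau$ is only ever multiplied by powers of $K$, and never by powers of $L$.

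Let $\mathcal J_\delta$ be the set of half-open dyadic intervals $J$ that meet $[-1,1]$ and satisfy $\delta^2\le|J|\le1$. Write $s_J$ for the center of $J$, and $3J$ for the concentric interval of triple length. Define
$$\operatorname{osc}_J(G)=\min_{\deg p\le K}\|G-p\|_{L^2(3J)},\qquad\varepsilon(J)=\delta+\tau|J|^{1/2}.$$

**Lemma 3.2.** *Assume (3.1), and let $J\in\mathcal J_\delta$.*

1. *Let $u=\sum c_E\phi_E$ be a finite sum with $E\in\mathcal E_\kappa$ and $\sum|c_E|\le K^2$. If no endpoint lies within $10|J|$ of $s_J$, then $\operatorname{osc}_J(T_\theta u)\le\delta$.*
2. *If $Z$ is a step function with at most $K$ jumps, then $\inf_{z\in\mathbb R}\|Z-z\|_{L^2(3J)}\le CK^{9/2}\operatorname{osc}_J(Z)$.*

*Proof.* (1) By Lemma 3.1(3), $T_\theta u$ is holomorphic on the disc of radius $5|J|$ about $s_J$. It is bounded there by $CK^2L^{\nu+1}\log(2/\delta)$. On $3J$, the error of its Taylor polynomial of degree $K$ is at most $2^{-K}$ times this bound. The claim follows from (3.1).

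(2) Rescale $3J$ to $[-1,1]$. Let $\deg p\le K$ and $H=\max|p'|$. Markov's inequality gives $|p''|\le K^2H$, so $|p'|\ge H/2$ on an interval of length $1/(2K^2)$. This interval has a subinterval of length $\lambda=1/(4K^3)$ on which $Z$ is constant. Hence $\|Z-p\|^2\ge H^2\lambda^3/48$. Now use $\|Z-p(0)\|\le\|Z-p\|+2H$. ∎

**Definition 3.3 (Separating directions).** A direction $\theta$ is *$L$-separating* for a finite set $X$ of ellipsoids if, for all $E,F\in X$,
$$|b_E-b_F|\ge d(E,F)/L,\qquad |b_E-a_F|\ge\max\{r_E,r_F\}/L.$$

The following dichotomy replaces a separation condition on the neurons. One should think of $\mathcal C$ as the set of ellipsoids that have already been found. Either a new ellipsoid can be located in all directions at once, or $\mathcal C$ explains the network up to a small error. We use the convention $d(E,\emptyset)=\infty$.

**Lemma 3.4 (Detection).** *Assume (3.1). Let $X,\mathcal C\subset\mathcal E_\kappa$ be finite, with $|X|\le K$. Let $u=\sum_{E\in X}c_E\phi_E$ with $\sum|c_E|\le K^2$. Then at least one of the following holds.*

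**(A)** *There are $E\in X$ and $\lambda\ge\delta^2$ with $\min\{r_E,d(E,\mathcal C)\}\ge L\lambda$ and the following property. For every $\theta$ that is $L$-separating for $X$, there is $J\in\mathcal J_\delta$ with*
$$|J|\le\lambda,\qquad\operatorname{dist}(b_E,J)\le\lambda,\qquad\operatorname{osc}_J(T_\theta u)>5\varepsilon(J).$$

**(B)** *We have $u=v+w+w'$, where*

- *$v=\sum_{F\in\mathcal C}v_F\phi_F$ with $\sum|v_F|\le\sum|c_E|$;*
- *$\|w\|_{L^2}\le L^C\delta$, and $\|T_\theta w\|_{L^2}\le L^C\delta$ for all $\theta$;*
- *$w'=\sum_{E\in X}c'_E\phi_E$ with $\sum|c'_E|\le K^9\tau$.*

*Proof.* **Step 1: A spanning tree.** Put $R=(L^{10}\delta/\tau)^2$, with $R=\infty$ if $\tau=0$. Consider the complete graph on $X$ and one additional vertex $o$. Give the edge $EF$ the length $d(E,F)$, and the edge $Eo$ the length
$$\Delta(E)=\min\{r_E,\ d(E,\mathcal C),\ R\}.$$
Take a minimum spanning tree, rooted at $o$. For $E\in X$, let $E^-$ be its parent and $\ell_E$ the length of the edge $EE^-$. Let $f_E$ be the sum of the coefficients of $E$ and all its descendants. For every function $\psi$ on the vertices with $\psi(o)=0$, summation by parts gives
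$$\sum_{E\in X}c_E\psi(E)=\sum_{E\in X}f_E\big(\psi(E)-\psi(E^-)\big).\tag{3.2}$$

Put $Y=\max_E|f_E|\ell_E^{1/2}$, and suppose first that $Y\le K^8L^{10}\delta$. Apply (3.2) to $\psi(E)=\phi_E$, and distribute the terms as follows.

- If $E^-\ne o$, or if $\ell_E=r_E$, put the term into $w$.
- Otherwise, if $\ell_E=d(E,F)$ for some $F\in\mathcal C$, put $f_E\phi_F$ into $v$ and $f_E(\phi_E-\phi_F)$ into $w$.
- In the remaining case $\ell_E=R$, so $|f_E|\le K^8\tau$. Put $f_E\phi_E$ into $w'$.

The subtrees attached to $o$ are disjoint, which gives the bound on $v$. Lemma 3.1(5) gives the bounds on $w$. So (B) holds.

**Step 2: A small cluster.** From now on assume $Y>K^8L^{10}\delta$. Write $Y=|f|\ell^{1/2}$ for a maximizing edge, and put
$$\lambda=\ell L^{-1},\qquad\ell'=\ell L^{-10}.$$
By minimality of the tree, every $F$ below this edge satisfies $\Delta(F)\ge\ell$. In particular $h_F\ge r_F/\kappa\ge\lambda$, and $\ell\le\min\{1,R\}$.

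Delete all tree edges longer than $\ell'$. Among the components below the maximizing edge there is one, $S$, whose coefficient sum $c_S$ satisfies $|c_S|\ge|f|/K$. Its diameter is at most $K\ell'\le\lambda$. By minimality of the tree, its distance from $X\setminus S$ exceeds $\ell'$.

For a real function $\psi$ on $S$ let
$$\|\psi\|_*=\max\Big\{\max_{F}|\psi(F)|,\ \max_{F\ne F'}\Big(\frac{\ell'}{d(F,F')}\Big)^{1/2}|\psi(F)-\psi(F')|\Big\}.$$
Extend $\psi$ by zero and use (3.2). An edge with exactly one end in $S$ is longer than $\ell'$. So every edge contributes at most $Y(\ell')^{-1/2}\|\psi\|_*$, and
$$\Big|\sum_{F\in S}c_F\psi(F)\Big|\le KL^5|f|\,\|\psi\|_*\le L^7|c_S|\,\|\psi\|_*.\tag{3.3}$$

Let $t$ be the power of two with $\ell L^{-20}/2<t\le\ell L^{-20}$. The lower bound on $Y$ and the inequality $\ell\le R$ give
$$|f|t^{1/2}\ge K^8\delta/2,\qquad|f|\ge K^8\tau.\tag{3.4}$$
Since $|f|\le K^2$, it follows that $\delta^2\le t\le\lambda$. Fix any $E\in S$. We verify (A) for this $E$.

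**Step 3: The jump of the cluster.** Let $\theta$ be $L$-separating. For $F,F'\in S$ we have $|\gamma_F/\gamma_{F'}-1|\le Cd(F,F')/\lambda$. Hence $\psi(F)=\gamma_F/\gamma_E-1$ satisfies $\|\psi\|_*\le CK\ell'/\lambda\le CL^{-8}$. Consider the step function
$$Z(s)=\sum_{F\in S}c_F\frac{\gamma_F}{\gamma_E}\,\mathbf 1_{\{s<b_F\}}.$$
By (3.3), it has modulus at least $|c_S|/2$ far to the left. It vanishes far to the right.

The means of $Z$ over two adjacent dyadic intervals of length $t$ agree, unless one of the intervals contains some $b_F$ with $F\in S$. There are at most $2K$ such pairs. For one of them, the means differ by at least $|c_S|/(4K)$. Let $J$ be a member of this pair that contains some $b_F$ with $F\in S$. Then $J\in\mathcal J_\delta$ and $\operatorname{dist}(b_E,J)\le\lambda$. Lemma 3.2(2) gives
$$\operatorname{osc}_J(Z)\ge cK^{-11/2}|c_S|t^{1/2}\ge2K^{-6}|c_S|t^{1/2}.\tag{3.5}$$

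**Step 4: The remaining terms.** Put $u_S=\sum_{F\in S}c_F\phi_F$ and $V_F(s)=V((s-a_F)/(2h_F))$. On $3J$ we have
$$\gamma_E^{-1}T_\theta u_S(s)=Z(s)+\text{const}+\sum_{F\in S}c_F\psi_s(F),\qquad\psi_s(F)=\frac{\gamma_F}{\gamma_E}\big(V_F(s)-V_F(s_J)\big).$$
Here $|s-b_F|\le K\ell'+2t\le h_F$, so $V$ is only evaluated on $[1/2,\infty)$. Lemma 3.1(1) yields
$$|\psi_s(F)|\le Ct/\lambda,\qquad|\psi_s(F)-\psi_s(F')|\le C\min\{t,d(F,F')\}/\lambda .$$
Thus $\|\psi_s\|_*\le C(t\ell')^{1/2}/\lambda\le CL^{-14}$. By (3.3), the sum $\sum c_F\psi_s(F)$ is at most $CL^{-7}|c_S|$ in modulus, uniformly on $3J$. Together with (3.5) and $\gamma_E\ge1$, this gives
$$\operatorname{osc}_J(T_\theta u_S)\ge K^{-6}|c_S|t^{1/2}\ge K^{-7}|f|t^{1/2}.$$

Since $\theta$ is separating, all endpoints of $X\setminus S$ have distance at least $\ell'/L>11t$ from the point $b_F\in J$. By Lemma 3.2(1), $\operatorname{osc}_J(T_\theta(u-u_S))\le\delta$. With (3.4) we conclude that
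$$\operatorname{osc}_J(T_\theta u)\ge\tfrac K4\,\varepsilon(J)-\delta>5\varepsilon(J).\qquad∎$$

## 4. Random directions

The Remez inequality of Brudnyi and Ganzburg [2] states that
$$\sup_U|p|\le(4l\,|U|/|U'|)^k\sup_{U'}|p|$$
for a convex body $U\subset\mathbb R^l$, a measurable set $U'\subset U$, and a polynomial $p$ of degree at most $k$. Let $p\neq0$ be a polynomial in several vector variables that is homogeneous in each of them. Taking for $U$ a product of balls, we obtain, for independent uniform unit vectors,
$$\mathbb P\big(|p|\le s\|p\|\big)\le4l\,s^{1/k}.\tag{4.1}$$
Here $\|p\|$ is the maximum of $|p|$ over unit vectors.

**Lemma 4.1.** *Let $X\subset\mathcal E_\kappa$ be finite. A uniform random direction fails to be $L$-separating for $X$ with probability at most $C|X|^2(\kappa^9/L)^{1/4}$.*

*Proof.* We may assume $L\ge\kappa$, which settles the pairs $E=F$. Let $E\ne F$, and rescale so that $1=r_E\ge r_F$. Put
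$$\mu=|y_E-y_F|,\qquad l(\theta)=(y_E-y_F)\cdot\theta,\qquad p=l^2+h_E^2-h_F^2,\qquad H=\|p\|+\mu.$$
Then
$$f_+:=(b_E-b_F)(b_E-a_F)=p+2lh_E,\qquad f_-:=(a_E-b_F)(a_E-a_F)=p-2lh_E.$$
The product $\Pi=f_+f_-=p^2-4l^2h_E^2$ is a quartic form in $\theta$.

We claim that $\|\Pi\|\ge c\kappa^{-8}\mu^2$. Assume $\mu>0$, and choose orthonormal vectors $e,e'$ with $y_E-y_F=\mu e$. Evaluate all forms at $ze+e'$, with $z\in\mathbb C$. Then $l=\mu z$ and $h_E^2=\beta(z-z_0)(z-\bar z_0)$, where
$$\kappa^{-2}\le\beta\le1,\qquad\beta(\operatorname{Im}z_0)^2\ge\kappa^{-2},\qquad\beta|z_0|^2\le1.$$
So we may take $\kappa^{-1}\le\operatorname{Im}z_0\le|z_0|\le\kappa$. On the circle $|z-z_0|=\frac12\operatorname{Im}z_0$ we have
$$|4l^2h_E^2|\ge\tfrac34\mu^2\kappa^{-4},\qquad|\Pi|\le C\kappa^4\|\Pi\|.$$
If the claim failed, Rouché's theorem would give $p^2$ exactly one zero inside the circle, counted with multiplicity. This is impossible for a square.

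Since $\|p\|^2\le\|\Pi\|+4\mu^2$, the claim implies $\|\Pi\|\ge c\kappa^{-8}H^2$.

Next, with $d=d(E,F)$, we have $d(\mu+2)\le C\kappa H$. Indeed, for $\mu\le2$ we have $d\le\mu+\kappa\|h_E^2-h_F^2\|\le3\kappa H$. For $\mu>2$ we have $d\le\mu+1$ and $H\ge\mu^2-1$.

By (4.1), $|\Pi|\ge s\|\Pi\|$ outside an event of probability $Cs^{1/4}$. As $|f_\pm|\le2H$, we then have
$$|f_\pm|\ge\frac{|\Pi|}{2H}\ge cs\kappa^{-9}d(\mu+2).$$
In each of $f_\pm$, one factor is at most $d$ in modulus and the other is at most $\mu+2$. Hence
$$|b_E-b_F|\ge cs\kappa^{-9}d,\qquad\min\{|b_E-a_F|,|b_F-a_E|\}\ge cs\kappa^{-9}.$$
Take $s=C\kappa^9/L$ and sum over the pairs. ∎

Endpoints seen in different directions must be assigned to the right ellipsoids. The next definition says that no wrong assignment is consistent.

**Definition 4.2 (Admissible directions).** A finite set $\Sigma=-\Sigma$ of directions is *$L$-admissible* for $X\subset\mathcal E_\kappa$ if the following two conditions hold.

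1. Every $\theta\in\Sigma$ is $L$-separating for $X$.
2. Let $F\in\mathcal E_\kappa$ and $0<t\le r_F/L$. If, for every $\theta\in\Sigma$, the point $b_F(\theta)$ is within $t$ of an endpoint of some member of $X$, then $d(F,X)\le Lt$.

Admissibility is preserved when $L$ increases.

Call a set of directions *$L$-norming* if $\|M\|\le L\sup|\theta^TM\theta|$ for every symmetric matrix $M$, the supremum being taken over the set. Let $F,G\in\mathcal E_\kappa$, where $G$ may also be a single point. If the endpoints of $F$ and $G$ differ by at most $t$ on an $L$-norming set, then
$$d(F,G)\le2\kappa Lt.\tag{4.2}$$
To see this, take first $M=(y_F-y_G)(y_F-y_G)^T$, which gives $|y_F-y_G|\le L^{1/2}t$. Then take $M=A_F^2-A_G^2$, which gives $\|M\|\le Lt(r_F+r_G)$. Hence $|h_F-h_G|\le\kappa Lt$ in all directions.

**Lemma 4.3.** *Let $2\le p\le n$ and $k=p(p+1)/2$. Let $X$ be a set of at most $N$ ellipsoids of the class $\mathcal E_\kappa$ in $\mathbb R^p$, and let $0<\eta\le1/2$. If $\theta_0,\dots,\theta_k$ are independent and uniform on $S^{p-1}$, then $\{\pm\theta_0,\dots,\pm\theta_k\}$ is $(N\kappa/\eta)^C$-admissible for $X$ with probability at least $1-\eta$.*

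*Proof.* For each $i=1,\dots,k$, choose two numbers $a_i,b_i$ among the endpoints of $X$ in the direction $\theta_i$. There are at most $(2N)^{2k}$ such choices. For each of them, fix a minimizer $F^*$ of
$$\max_{1\le i\le k}\max\{|a_F(\theta_i)-a_i|,\ |b_F(\theta_i)-b_i|\}$$
over the compact set formed by $\mathcal E_\kappa$ and the single points of the ball. Let $X^*$ consist of those minimizers that are not points. It does not depend on $\theta_0$.

For a suitable $L_1=(N\kappa/\eta)^C$, the following three statements hold together with probability at least $1-\eta$:

- all $\pm\theta_i$ are $L_1$-separating for $X$;
- $\theta_0$ is $L_1$-separating for $X\cup X^*$;
- $\{\theta_1,\dots,\theta_k\}$ is $L_1$-norming.

The first two follow from Lemma 4.1. For the third, the determinant of $M\mapsto(\theta_i^TM\theta_i)_{i=1}^k$ is a nonzero polynomial, homogeneous in each $\theta_i$. Apply (4.1) and Cramer's rule.

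Put $L=10\kappa L_1^2$, and let $F,t$ be as in Definition 4.2(2). Both endpoints of $F$ are within $t$ of endpoints of $X$ in each direction $\theta_i$. So the endpoints of some minimizer $F^*$ differ from those of $F$ by at most $2t$ on $\theta_1,\dots,\theta_k$. By (4.2), $d(F,F^*)\le4\kappa L_1t$. Hence $r_{F^*}>5\kappa L_1^2t$, and in particular $F^*\in X^*$.

The point $b_{F^*}(\theta_0)$ is within $5\kappa L_1t$ of an endpoint of some $E\in X$. Separation rules out the left endpoint. So it is the right endpoint, and separation gives $d(F^*,E)\le5\kappa L_1^2t$. Thus $d(F,E)\le Lt$. ∎

The view $P_\xi u$ determines $T_\theta u$ for $\theta\perp\xi$. We attach to the views $\xi_1,\dots,\xi_{m_n}$ a set $\Sigma$ of such directions.

- For $n=2$, let $\Sigma$ consist of the unit vectors orthogonal to the four views.
- For $n\ge3$, draw $n(n-1)/2+1$ independent uniform unit vectors in each of the three hyperplanes $\xi_i^\perp$. Let $\Sigma$ consist of these vectors and their negatives.

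From now on $0<\eta\le1/2$ and
$$\Lambda=N/(\eta\vartheta).$$

**Lemma 4.4.** *Let $X\subset\mathcal E_\kappa$ with $|X|\le N$. With probability at least $1-\eta/3$, the set $\Sigma$ is $(\Lambda\kappa)^C$-admissible for $X$.*

*Proof.* Conditioning uniform views to lie in $\Theta$ multiplies probabilities by at most $\vartheta^{-4}$. So it suffices to treat uniform views, with failure probability $\eta\vartheta^4/3$. For $n=2$ this is Lemma 4.3.

Let $n\ge3$. For the proof only, draw uniform unit vectors $\theta_i'\in\xi_1^\perp\cap\xi_i^\perp$ for $i=2,3$. By rotation invariance, these vectors and the members of $\Sigma$ are each uniform on $S^{n-1}$. For a suitable $L_1=(\Lambda\kappa)^C$, the following statements hold with the required probability:

- $\theta_2'$, $\theta_3'$ and all members of $\Sigma$ are $L_1$-separating for $X$;
- the directions drawn in $\xi_i^\perp$, with their negatives, are $L_1$-admissible for the orthogonal projections of $X$ onto $\xi_i^\perp$;
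- the unit vectors of $\xi_1^\perp\cup\xi_2^\perp\cup\xi_3^\perp$ form an $L_1$-norming set.

The first two follow from Lemmas 4.1 and 4.3. For the third, put $O_i=|\xi_i|^2I-\xi_i\xi_i^T$. A nonzero quadratic form cannot vanish on three distinct hyperplanes. So the map $M\mapsto(O_iMO_i)_{i=1}^3$ has a maximal minor that is a nonzero polynomial, homogeneous in each $\xi_i$. Apply (4.1) and Cramer's rule again.

Put $L=6\kappa L_1^3$, and let $F,t$ be as in Definition 4.2(2). The projection of $F$ onto $\xi_i^\perp$ has largest semi-axis at least $r_F/\kappa\ge L_1t$. Hence there is $E_i\in X$ with $|b_F-b_{E_i}|\le L_1t$ on the unit vectors of $\xi_i^\perp$.

Evaluating at $\theta_i'$ gives $d(E_1,E_i)\le2L_1^2t$. Therefore $|b_F-b_{E_1}|\le3L_1^2t$ on the unit vectors of all three hyperplanes. By (4.2), $d(F,E_1)\le Lt$. ∎

## 5. Convergence rates for the reconstruction from few views

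We first reconstruct from approximations $G_\theta$ of $T_\theta u$, for $\theta\in\Sigma$.

Let $\mathcal N\subset\mathcal E_\kappa$ be a $\delta^2$-net with at most $\delta^{-C}$ elements. The points of a lattice of spacing $c\delta^2$ in the parameters $(y,A)$ provide one. Indeed, the parameter set of $\mathcal E_\kappa$ is bounded and convex, and it contains a ball of radius $c$.

Put $\delta_1=L^{C_1}\delta$ and $\tau_1=K^{11}\tau$, where the constant $C_1=C_1(n)$ is fixed in the proof below. Write $\varepsilon_1(J)=\delta_1+\tau_1|J|^{1/2}$.

**Algorithm 5.1.**

1. *Detect.* Call $J\in\mathcal J_\delta$ active for $\theta$ if $\operatorname{osc}_J(G_\theta)>2\varepsilon(J)$.
2. *Score.* For $F\in\mathcal N$ compute, with $\min\emptyset=\infty$,
$$\rho(F)=\max_{\theta\in\Sigma}\ \min_{J\text{ active for }\theta}\big(|b_F(\theta)-s_J|+10|J|\big).$$
3. *Select.* Go through those $F\in\mathcal N$ with $r_F\ge L^3\rho(F)$, in order of increasing score. Keep $F$ if its distance from all ellipsoids kept before exceeds $L^3\rho(F)$. Let $\mathcal C$ be the set of kept ellipsoids.
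4. *Fit.* Return any $\hat u=\sum_{F\in\mathcal C}\hat c_F\phi_F$ such that $\sum|\hat c_F|\le2K$ and
$$\operatorname{osc}_J(G_\theta-T_\theta\hat u)\le2\varepsilon_1(J)\qquad\text{for all }J\in\mathcal J_\delta,\ \theta\in\Sigma.$$

We count operations on real numbers. We also charge unit cost for drawing a direction, for a geometric computation involving at most two ellipsoids, and for an inner product over an interval of filtered data, polynomials or projections of single neurons. Step 4 is a convex feasibility problem, which we solve by the ellipsoid method [8].

**Proposition 5.2.** *Assume (3.1) with $5C_0$ in place of $C_0$. Let $u=\sum_{E\in X}c_E\phi_E$, where $X\subset\mathcal E_\kappa$, $|X|\le K$ and $\sum|c_E|\le K$. Let $\Sigma\ne\emptyset$ be $L$-admissible for $X$, with $|\Sigma|\le K$. Suppose that, for all $\theta\in\Sigma$, $E\in X$ and $J\in\mathcal J_\delta$,*
$$\gamma_E(\theta)\le K,\qquad\operatorname{osc}_J(G_\theta-T_\theta u)\le\delta+\tau|J|^{1/2}.\tag{5.1}$$
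*Then Algorithm 5.1 returns, after at most $(L/\delta)^C$ operations, a network $\hat u$ with at most $|X|$ neurons. Moreover, $u-\hat u=z+z'$ with $z,z'$ supported in $B$ and*
$$\|z\|_{L^2}\le L^C\delta,\qquad\|z'\|_{L^1}\le K^{21}\tau.$$

*Proof.* **The selected ellipsoids are genuine.** By Lemma 3.2(1) and (5.1), every active interval $J$ has an endpoint of $X$ within $10|J|$ of its center. So $b_F(\theta)$ is within $\rho(F)$ of an endpoint of $X$, for all $\theta\in\Sigma$.

By admissibility, every $F\in\mathcal C$ has a partner $E_F\in X$ with $d(F,E_F)\le L\rho(F)$. By step 3, for distinct $F,F'\in\mathcal C$,
$$d(F,E_F)\le r_F/L^2,\qquad d(F,E_F)\le d(F,F')/L^2.$$
Thus the partners are distinct, and $|\mathcal C|\le|X|$. The same two inequalities and the triangle inequality show that every $\theta\in\Sigma$ is $2L$-separating for $\mathcal C$.

**Nothing significant is missed.** Apply Lemma 3.4 to $X$ and $\mathcal C$, with $L^5$ in place of $L$. Suppose that (A) holds. The intervals it provides are active, by (5.1). Choose $F\in\mathcal N$ with $d(E,F)\le\delta^2\le\lambda$. Then
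$$\rho(F)\le13\lambda,\qquad r_F\ge(L^5-1)\lambda\ge L^3\rho(F).$$
So $F$ is examined in step 3, and $d(F,\mathcal C)\le13L^3\lambda$. This contradicts $d(E,\mathcal C)\ge L^5\lambda$. Hence (B) holds, and $u=v+w+w'$.

**The fit is feasible.** Lemma 3.1(2) and $\gamma_E\le K$ give $\operatorname{osc}_J(T_\theta w')\le CK^{10}\tau|J|^{1/2}$. For large $C_1$ we therefore have
$$\operatorname{osc}_J(G_\theta-T_\theta v)\le\varepsilon_1(J).$$
Enlarge $C_1$ so that $\|T_\theta\phi_F\|_{L^2}\le L^{C_1}$ on $\mathcal E_\kappa$. The feasible set of step 4 then contains the $\ell^1$-ball of radius $\delta$ around the coefficients of $v$. So the ellipsoid method finds $\hat u$ in $(L/\delta)^C$ operations. Steps 1–3 obey the same bound.

**Every feasible fit is accurate.** If $\delta_1>1/2$, the conclusion follows directly from Lemma 3.1(5). Otherwise apply Lemma 3.4 to $v-\hat u$, with $(\mathcal C,\emptyset,2L,\delta_1,\tau_1)$ in place of $(X,\mathcal C,L,\delta,\tau)$.

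Since $\operatorname{osc}_J(T_\theta(v-\hat u))\le3\varepsilon_1(J)$, alternative (A) is excluded. By (B), $v-\hat u$ is the sum of a function of $L^2$ norm at most $L^C\delta$ and a function of $L^1$ norm at most $CK^{20}\tau$. Adding $w$ and $w'$ completes the proof. ∎

We can now state the main result. We write $\dot H^s$ for the homogeneous Sobolev spaces, so that $\dot H^0=L^2$.

**Theorem 5.3 (Reconstruction from four or three views).** *Let $0<\delta,\eta\le1/2$ and $\Lambda=N/(\eta\vartheta)$. There is an algorithm with the following properties. It is given the views, the data, and the parameters $N,\eta,\vartheta,\delta$, and in case (b) also $\kappa$ and $s$.*

*Fix $u\in\mathbf P_N$, and then draw $m_n$ views from $\Theta$. The noise may depend on these views. With probability at least $1-\eta$, the algorithm returns an ellipsoidal network $\hat u$ with at most $N$ neurons that satisfies the following.*

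**(a)** *If $\|g_i-P_{\xi_i}u\|_{L^2}\le\delta$ for all $i$, then*
$$\|u-\hat u\|_{L^1}\le\Lambda^C\delta^{c}.$$
*At most $(\Lambda/\delta)^C$ operations are used.*

**(b)** *If $u\in\mathbf P_{N,\kappa}$, $s\in\{0,\frac12\}$, and $\|g_i-P_{\xi_i}u\|_{\dot H^s}\le\delta$ for all $i$, then*
$$\|u-\hat u\|_{L^2}\le\big(\Lambda\kappa\log(2/\delta)\big)^C\,\delta^{1/2+s}.$$
*At most $(\Lambda\kappa/\delta)^C$ operations are used.*

*The constants $C,c>0$ depend only on $n$. For $n=2$ the algorithm is deterministic. For $n\ge3$ the probability includes its own random choices.*

*Proof.* **Splitting the network.** In case (b), let $X$ be the set of all ellipsoids of $u$. In case (a), put $s=0$ and $\kappa=2\delta^{-c_1}$, with $c_1\in(0,1]$ chosen below. Let $X$ then consist of those ellipsoids of $u$ whose smallest semi-axis is at least $1/\kappa$. In both cases $X\subset\mathcal E_\kappa$. Write $u=u_X+u'$ accordingly, so that $u'=0$ in case (b).

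Let $\varrho_j$ be the smallest semi-axis of $E_j$. Then $\alpha_j\mathbf 1_{E_j}=c_j\phi_{E_j}$ with
$$|c_j|\le\varrho_j\,r_{E_j}^{(n-3)/2}\le\varrho_j^{1/2}\le1.\tag{5.2}$$
Also $\|u'\|_{L^1}\le CN/\kappa$.

**The good event.** Form $\Sigma$ as in Section 4, and put $z_i=g_i-P_{\xi_i}u$. Let $\mathcal F$ denote the Fourier transform. Each of the following statements fails with probability at most $\eta/3$.

1. $\Sigma$ is $(\Lambda\kappa)^C$-admissible for $X$. This is Lemma 4.4.
2. $\gamma_{E_j}(\theta)\le\Lambda^C$ for all $j\le N$ and $\theta\in\Sigma$. Indeed, $h_E\ge r_E|\theta\cdot e|$ for a unit vector $e$ along the longest axis. Moreover $\mathbb P(|\theta\cdot e|\le t)\le Ct/\vartheta$.
3. For every $\theta\in\Sigma$ belonging to the view $\xi_i$,
$$\int_{\mathbb R}|\omega|^{2s+n-2}|\mathcal Fz_i(\omega\theta)|^2\,d\omega\le C\delta^2/\eta.$$
By polar coordinates in $\xi_i^\perp$, the mean of the left side over $\theta$ is $C\|z_i\|_{\dot H^s}^2$. For $n\ge3$ use Markov's inequality, conditionally on the views and the data. For $n=2$ the bound always holds.

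Assume from now on that all three statements hold.

**Filtering the data.** Let $\zeta$ be a smooth probability density supported in $[-1,1]$. Put $t=\delta^{1+2s}$ and $\zeta_t=t^{-1}\zeta(\cdot/t)$. Define $G_\theta$ by
$$\mathcal FG_\theta(\omega)=c_n(-i\omega)^\nu\,\mathcal F\zeta(t\omega)\,\mathcal Fg_i(\omega\theta).$$
By the Fourier slice theorem, $G_\theta-T_\theta u_X$ is the sum of three terms.

- The filtered noise has $L^2$ norm at most $C\eta^{-1/2}\delta\,t^{s-1/2}=C\eta^{-1/2}\delta^{1/2+s}$, by statement 3.
- The function $\zeta_t*T_\theta u_X-T_\theta u_X$ has $L^2$ norm at most $\Lambda^Ct^{1/2}$, by statement 2, (5.2) and Lemma 3.1(4).
- The function $\zeta_t*T_\theta u'$ satisfies $\operatorname{osc}_J\le\Lambda^C\kappa^{-1/2}|J|^{1/2}$. This follows from statement 2, (5.2), Lemma 3.1(2) and Minkowski's inequality.

So the data bound in (5.1) holds for $u_X$, with $\delta'=\Lambda^C\delta^{1/2+s}$ in place of $\delta$. We can take $\tau=\Lambda^C\kappa^{-1/2}$ in case (a), and $\tau=0$ in case (b).

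**The error.** If $\delta'>1/2$, return $\hat u=0$. Otherwise take
$$K=\lceil\Lambda^{C}\log(2\kappa/\delta)\rceil,\qquad L=K(\Lambda\kappa)^C.$$
Choose the exponent in $L$ as in statement 1, and then the exponent in $K$ so large that Proposition 5.2 applies. In case (b) it gives $\|u-\hat u\|_{L^2}\le L^C\delta'$, which is the claim. In case (a) it gives
$$\|u-\hat u\|_{L^1}\le\big(\Lambda\log(2\kappa/\delta)\big)^C\big(\kappa^C\delta^{1/2}+\kappa^{-1/2}\big),$$
with $C$ independent of $c_1$. For small $c_1$, the right side is at most $\Lambda^C\delta^c$. The operation counts follow from Proposition 5.2. ∎

The data need not be attained by a network.

**Corollary 5.4 (Objects outside the ansatz set).** *Let $f\in L^2(B)$, and suppose that $\|f-u\|_{L^2}\le\delta$ for some $u\in\mathbf P_{N,\kappa}$. Draw $m_n$ views from $\Theta$, and let $\|g_i-P_{\xi_i}f\|_{\dot H^{1/2}}\le\delta$. With probability at least $1-\eta$, one obtains in $(\Lambda\kappa/\delta)^C$ operations a network $\hat u$ with at most $N$ neurons and*
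$$\|f-\hat u\|_{L^2}\le\big(\Lambda\kappa\log(2/\delta)\big)^C\delta.$$

*Proof.* The mean of $\|P_\xi(f-u)\|_{\dot H^{1/2}}^2$ over the sphere is $C\|f-u\|_{L^2}^2$. By Markov's inequality, $\|g_i-P_{\xi_i}u\|_{\dot H^{1/2}}\le\Lambda^C\delta$ for all $i$, with probability at least $1-\eta/2$. If $\Lambda^C\delta>1/2$, return $0$. Otherwise apply Theorem 5.3(b) with this noise level, with $s=1/2$, and with failure probability $\eta/2$. ∎

**Remark 3.** Detectors with finitely many pixels are covered by the $L^2$ noise model. For $E\subset B$, the function $P_\xi\mathbf 1_E$ is bounded by $2$ and has total variation at most $C$. Replacing $P_\xi u$ by its averages over pixels of side $h$ therefore changes it by at most $CNh^{1/2}$ in $L^2$. So $(\Lambda/\epsilon)^C$ pixels per view suffice for the $L^1$ accuracy $\epsilon$ on all of $\mathbf P_N$.

## 6. Conclusion

On ellipsoidal networks with bounded support and amplitudes, tomography can be solved globally and stably from four random views in the plane, and from three in higher dimensions. These numbers are minimal and do not depend on the width $N$. Planar affine linear networks with two internal layers need at least of the order of $\sqrt N$ views. For this inverse problem, the preference expressed in [5] for a higher degree over a greater depth is therefore justified by the amount of data required.

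The exponents in Theorem 5.3 are large, and we have not optimized them. We make no claim about the practical efficiency of Algorithm 5.1. The proofs use the jump of the activation function, so sigmoid networks are covered only to the extent that Corollary 5.4 applies to them.

## Appendix A. The projection of one neuron

*Proof of Lemma 3.1.* Put $k(x)=(x(1-x))_+^\nu$, and let $\beta_{n-1}$ be the volume of the unit ball in $\mathbb R^{n-1}$. A change of variables gives
$$R_\theta\phi_E(s)=\beta_{n-1}2^\nu\gamma_E\,(2h_E)^\nu\,k\Big(\frac{s-a_E}{2h_E}\Big).$$
So the stated formula holds with
$$W=D^\nu k/\Gamma(\nu+1),\qquad c_n^{-1}=\beta_{n-1}2^\nu\Gamma(\nu+1).$$
Since $k\in H^\nu$, we have $W\in L^2$.

The operator $D^\nu$ is the right-sided fractional derivative. It maps $(1-x)_+^{\nu+j}$ to $\Gamma(\nu+j+1)(1-x)_+^j/j!$. For $x>0$ we expand $x^\nu$ in powers of $1-x$. For $x<0$ we use
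$$D^\nu k(x)=\frac1{\Gamma(-\nu)}\int_0^1k(y)(y-x)^{-\nu-1}\,dy.$$
In terms of the Legendre functions $P_\nu$ and $Q_\nu$, the result is
$$W(x)=\begin{cases}0,&x\ge1,\\ {}_2F_1(-\nu,\nu+1;1;1-x)=P_\nu(2x-1),&0<x<1,\\ -\frac{2\sin\pi\nu}{\pi}\,Q_\nu(1-2x),&x<0.\end{cases}$$

We use the following standard facts [13, Chapters 14 and 15]. The second expression is holomorphic for $\operatorname{Re}x>0$ and equals $1$ at $x=1$. The third is holomorphic for $\operatorname{Re}x<0$ and is $O(|x|^{-\nu-1})$ at infinity. Near $0$, each has the form $A(x)\log(\pm x)+A_1(x)$ with holomorphic $A$ and $A_1$. In both cases $A(0)=\sin(\pi\nu)/\pi$.

Statements (1) and (3) follow at once. We also obtain
$$W(x)=\frac{\sin\pi\nu}{\pi}\min\{\log|x|,0\}+O(1),\qquad|W'(x)|\le\frac{C}{|x|(1+|x|)}\quad(x\ne0,1).\tag{A.1}$$
The truncated logarithm has bounded mean oscillation, which gives (2).

The first part of (4) follows by scaling. It implies the second part when $t\ge|I|/10$. So let $I=[a,b]$, $I'=[a',b']$ and $t<|I|/10$. By (A.1), the difference $W_I(s)-W_{I'}(s)$ is

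- $O(t/|s-a|)$ if $s$ has distance more than $2t$ from both $a$ and $b$;
- $O(1)$ if $|s-b|\le2t$;
- $O\big(1+\big|\log|\tfrac{s-a}{s-a'}|\big|\big)$ if $|s-a|\le2t$.

Each region contributes $O(t)$ to the squared norm. This proves (4).

For (5), the height of $\phi_E$ is at most $\kappa^{n-1}r_E^{-\nu}$, and $\gamma_E\le\kappa^{\nu+1}$. This gives the bounds for one neuron. These imply the bounds for differences when $d=d(E,F)\ge r_E/2$.

If $d<r_E/2$, then $|E\triangle F|\le Cr_E^{n-1}d$. The heights of $\phi_E$ and $\phi_F$ have relative difference at most $\kappa^Cd/r_E$, and so do $\gamma_E$ and $\gamma_F$. Together with (4), this proves (5). ∎
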